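# Optimistic AIXI beyond Compactness and Bounded Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic AIXI acts at every step on the most favourable member of a class of priors. Sunehag and Hutter proved that it is asymptotically optimal under geometric discounting if the class is optimistic, dominates the true environment, and is compact uniformly over histories. For the same agent and every summable discount sequence, we replace dominance and compactness by a condition that is necessary and sufficient for the guarantee to hold with all reward functions. We then determine how large a dominant class may be. For mixtures with weights below a decreasing sequence $\beta_n$, the sharp condition is $\sum\beta_n<\infty$ if the horizon is bounded and $\sum\beta_n\sqrt{\ln n}<\infty$ if it is not. We also give sharp conditions in terms of covering radii, with and without uniformity over histories.

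**Keywords:** AIXI, Reinforcement Learning, Optimism, Discounting, Merging of Opinions.

## 1 Introduction

The purpose of this article is to find out exactly when optimism over a class of priors leads to asymptotically optimal behaviour. The Bayesian agent AIXI [Hut05] can stop exploring too early [Ors10]. Moreover, with a computable discount function, no deterministic agent is asymptotically optimal in all computable environments [LH11]. Some assumption is therefore needed. Sunehag and Hutter [SH12a] give the agent a class $\Xi$ of a-priori environments and let it follow the one that currently promises most. Their main result, Theorem 4, gives almost sure asymptotic optimality under four assumptions:

1. Discounting is geometric.
2. $\Xi$ is compact in total variation distance, maximized over policies and histories.
3. Every member of $\Xi$ dominates the true environment $\mu$.
4. At all large times, some member of $\Xi$ has optimal value at least that of $\mu$.

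The first assumption excludes agents that grow more far-sighted. The second already fails for the mixtures whose weights lie within a constant factor of given weights (Example 2).

The related results in [SH12b, SH15] and the sample-complexity bounds of [LHS13] also use geometric discounting, and they treat hypothesis classes by excluding implausible environments. For countable classes, Thompson sampling is asymptotically optimal in mean [LLOH16]. The agent of [CCH19] is so almost surely if the horizon is bounded. These last two agents need no optimism, but they randomize. For Optimistic AIXI itself we know of no guarantee stronger than the original one.

Here we leave the agent unchanged. Section 2 describes the setting. In Section 3.1 we replace assumptions 1–3 by a single condition and prove that it is also necessary. In Sections 3.2 and 3.3 we work out which dominant classes satisfy it. The results are in the table, where $\varepsilon_n$ bounds the radius needed to cover $\Xi$ by $n$ balls.

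| Class of priors | Bounded horizon | Unbounded horizon |
|---|---|---|
| Compact uniformly over histories | no further condition | $\sum\varepsilon_n<\infty$ |
| Mixtures with weights $w_n\le\beta_n$ | $\sum\beta_n<\infty$ | $\sum\beta_n\sqrt{\ln n}<\infty$ |
| Compact at the empty history only | $\sum\varepsilon_n<\infty$ | $\sum\varepsilon_n\sqrt{\ln\ln n}<\infty$ |

The upper left entry contains the theorem of [SH12a]. Each of the other five conditions is best possible for every discount sequence in its column, the last one among sequences with $n\varepsilon_n$ nonincreasing.

Several ideas come from earlier work. An environment assembled from successive optimistic priors appears in [SH12a, Lemma 1]. The set of all such environments is a form of the rectangular sets of priors in [ES03]. Our converse uses an agent that never stops gambling, a phenomenon known for other time-inconsistent preferences [ES15]. Merging for sets of priors was studied in [SS90]. We also use chaining [Dud67] and a weighted form of the entropy bound on the variation of a posterior (see [Ney13]).

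## 2 Optimistic Agents

### 2.1 Environments and Values

Actions and percepts come from finite sets $\mathcal A$ and $\mathcal O$, each with at least two elements. A history is a string $h_t=a_1o_1\dots a_to_t$. An environment $\nu$ gives a distribution $\nu(\cdot|h,a)$ on $\mathcal O$ for every $h$ and $a$, and $\nu(h)$ is the product of these probabilities along $h$. A policy $\pi$ maps histories to actions. We write $P^\pi_\nu(\cdot|h)$ for the law of the interaction continued from $h$. An environment $\xi$ *dominates* $\mu$ if $\xi(\cdot)\ge c\mu(\cdot)$ for some $c>0$, which may depend on $\xi$.

The reward is $r_t=r(h_t)\in[0,1]$ for a known function $r$. This includes the usual setting, where the reward is part of the percept. Fix discounts $\gamma_i\ge0$ with $0<\Gamma_t:=\sum_{i>t}\gamma_i<\infty$ for all $t$, and put
$$V^\pi_\nu(h_t)=\frac1{\Gamma_t}\mathbb E^\pi_\nu\Big[\sum_{i>t}\gamma_ir_i\,\Big|\,h_t\Big]\in[0,1].$$
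The optimal value is $V^*_\nu(h)$, and $Q^*_\nu(h,a)$ is the optimal value with first action $a$. Let
$$T(t)=\min\{u>t:\Gamma_u\le\Gamma_t/2\}.$$
The horizon is *bounded* if $\sup_t(T(t)-t)<\infty$. This holds for geometric discounting and fails for $\gamma_t=t^{-2}$.

With $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, we use two distances:
$$d(\xi,\xi')=\sup_{\pi,h}\mathrm{TV}\big(P^\pi_\xi(\cdot|h),P^\pi_{\xi'}(\cdot|h)\big),\qquad d_0(\xi,\xi')=\sup_\pi\mathrm{TV}(P^\pi_\xi,P^\pi_{\xi'}).$$
The first is that of [SH12a], and $d_0\le d$. For a compact class, $\rho_n(\Xi,d)$ is the least radius with which $n$ closed balls centred in $\Xi$ cover it. We define $\rho_n(\Xi,d_0)$ likewise.

### 2.2 Optimistic Decisions

**Definition 1 (Optimistic AIXI).** *Given a nonempty class $\Xi$ of environments, let $U(h)=\sup_{\xi\in\Xi}V^*_\xi(h)$. An optimistic policy is any $\pi^\circ$ with*
$$\pi^\circ(h)\in\arg\max_a\,\sup_{\xi\in\Xi}Q^*_\xi(h,a)\quad\text{for all }h.$$

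**Definition 2 (Reliability).** *$\Xi$ is reliable for $\mu$ if, for every reward function and every optimistic policy,*
$$\limsup_{t\to\infty}\big(U(h_t)-V^{\pi^\circ}_\mu(h_t)\big)\le0\qquad P^{\pi^\circ}_\mu\text{-almost surely.}$$
*It is reliable if it is reliable for every $\mu$ that all its members dominate.*

If $\Xi$ is reliable for $\mu$, then almost surely
$$\limsup_t\big(V^*_\mu(h_t)-V^{\pi^\circ}_\mu(h_t)\big)\le\limsup_t\big(V^*_\mu(h_t)-U(h_t)\big).\tag{1}$$
Under assumption 4 the right side is at most zero. Then $V^*_\mu(h_t)-V^{\pi^\circ}_\mu(h_t)\to0$, which is asymptotic optimality as in [SH12a].

### 2.3 Merging

Fix a policy $\pi$. The one-step Hellinger distance is given by
$$H_t(\xi,\xi')^2=\sum_o\Big(\sqrt{\xi(o|h_t,\pi(h_t))}-\sqrt{\xi'(o|h_t,\pi(h_t))}\Big)^2,$$
and we put $H_t=\sup_{\xi\in\Xi}H_t(\xi,\mu)$. Two distributions at Hellinger distance $H$ have affinity $\sum\sqrt{pq}=1-H^2/2$ and satisfy $H^2/2\le\mathrm{TV}\le H$. We use three standard facts.

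**(F1)** If $\xi\ge c\mu$, then $\mathbb E^\pi_\mu\sum_tH_t(\xi,\mu)^2\le\ln(1/c)$ [Hut05]. Also $\mathrm{TV}(P^\pi_\xi(\cdot|h_t),P^\pi_\mu(\cdot|h_t))\to0$ almost surely under $P^\pi_\mu$ [BD62].

**(F2)** If $X_t$ are uniformly bounded and $X_t\to0$ almost surely, then $\mathbb E[X_t|h_t]\to0$ almost surely [BD62].

**(F3)** If $X_t\ge0$ are uniformly bounded, $X_t$ is determined by $h_{t+1}$, and $\sum X_t<\infty$ almost surely, then $\sum\mathbb E[X_t|h_t]<\infty$ almost surely. To see this, stop when the partial sum first exceeds $N$ and take expectations.

## 3 Asymptotic Optimality

### 3.1 An Exact Condition

The agent can change its prior at every step, so small errors of different priors can add up within one horizon. The following definition measures this effect.

**Definition 3 (Splicing).** *A splice of $\Xi$ is an environment $\nu$ with $\nu(\cdot|h,a)=\xi_h(\cdot|h,a)$, where $\xi_h\in\Xi$ may depend on $h$. Let $\Delta^\pi(h_t)$ be the supremum, over splices $\nu$, of the total variation distance between the laws of $h_{T(t)}$ under $P^\pi_\nu(\cdot|h_t)$ and $P^\pi_\mu(\cdot|h_t)$.*

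**Theorem 1.** *For every discount sequence, $\Xi$ is reliable for $\mu$ if and only if, for every policy $\pi$,*
$$\Delta^\pi(h_t)\to0\qquad P^\pi_\mu\text{-almost surely.}\tag{2}$$
*Moreover, suppose that for some policy $\sigma$ and some $\eta>0$ we have $\Delta^\sigma(h_t)>\eta$ infinitely often with $P^\sigma_\mu$-probability $p$. Then there is a reward function for which every optimistic policy, with probability at least $p$, has $V^*_\mu(h_t)-V^{\pi^\circ}_\mu(h_t)\ge\eta/32$ infinitely often.*

*Proof.* Assume (2) and write $\pi=\pi^\circ$. The Bellman equation and $V^*_\xi\le U$ give
$$\Gamma_uU(h_u)\le\sup_{\xi\in\Xi}\mathbb E^\pi_\xi\big[\gamma_{u+1}r_{u+1}+\Gamma_{u+1}U(h_{u+1})\,\big|\,h_u\big].$$
Choose a near-maximizer at each history and iterate from $t$ to $T=T(t)$. This shows that $U(h_t)$ is at most the supremum over splices of $\mathbb E^\pi_\nu[Y|h_t]$, where
$$Y=\frac1{\Gamma_t}\Big(\sum_{t<i\le T}\gamma_ir_i+\Gamma_TU(h_T)\Big)\in[0,1].$$
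Hence $U(h_t)\le\mathbb E^\pi_\mu[Y|h_t]+\Delta^\pi(h_t)$. For $G=\max\{0,U-V^\pi_\mu\}$ we obtain
$$G(h_t)\le\Delta^\pi(h_t)+\tfrac12\mathbb E^\pi_\mu[G(h_T)|h_t].$$
Iteration gives $G(h_t)\le2\,\mathbb E^\pi_\mu[\sup_{u\ge t}\Delta^\pi(h_u)|h_t]$, which tends to zero by (F2).

For the converse, take $\sigma$ and $\eta<1$ as in the statement. If (2) fails, they exist with $p>0$. Call an action *loyal* if it is the one $\sigma$ prescribes, and a history loyal if all its actions are.

Along loyal histories we define rounds. A round opens at the first time $t$, no earlier than the close of the previous round, with $\Delta^\sigma(h_t)>\eta$. Put $T=T(t)$. The round closes at the first $T'\ge T$ with $\Gamma_{T'}\le\eta\Gamma_t/32$. Choose a splice $\nu$ and a set $B$ of histories of length $T$ with
$$P^\sigma_\nu(B|h_t)>P^\sigma_\mu(B|h_t)+\eta.$$
For $t\le u\le T$ define the offer
$$y(h_u)=\frac12P^\sigma_\nu(B|h_u)+\frac\eta4\cdot\frac{u-t+1}{T-t+1}\in(0,1).$$
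The rewards are as follows.

- A loyal agent receives $0$ at steps $t<i<T$ and $y(h_T)$ at steps $T\le i\le T'$. Outside rounds it receives $1$.
- If its first disloyal action is taken at $h_u$ with $t\le u<T$, it *accepts the offer*. It receives $y(h_u)$ at steps $T\le i\le T'$ and $0$ at all other later steps.
- After any other first disloyal action, all rewards are $0$.

Consider a loyal $h_u$ with $t\le u<T$, and let $\lambda_u=(\Gamma_{T-1}-\Gamma_{T'})/\Gamma_u$. Since $\Gamma_{T-1}>\Gamma_t/2$, we have $\lambda_u>1/4$. Accepting is worth $\lambda_uy(h_u)$ in every environment. Under the prior that $\nu$ uses at $h_u$, the next offer has expectation strictly above $y(h_u)$. That offer can be secured by accepting it, or by staying loyal if $u+1=T$. So an optimistic policy takes the loyal action.

At any other loyal history, a disloyal action is worth $0$ while $\sigma$ has positive value. Every optimistic policy therefore follows $\sigma$ forever.

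At the opening of a round, both $V^*_\mu(h_t)$ and $U(h_t)$ are at least $\lambda_ty(h_t)$, whereas
$$V^\sigma_\mu(h_t)\le\lambda_t\Big(\frac12P^\sigma_\mu(B|h_t)+\frac\eta4\Big)+\frac\eta{32}.$$
The difference is at least $\lambda_t\eta/4-\eta/32\ge\eta/32$. With probability $p$, infinitely many rounds open. □

In all our counterexamples $\mu\in\Xi$, so assumption 4 holds, and the agent fails with probability one. The percepts in them do not depend on the actions. They also work with rewards in $\{0,1\}$: append to the percept a bit with mean $r(h_t)$ and pay that bit. This preserves values, distances, dominance and the strict preferences used above.

We will verify (2) through the next lemma.

**Lemma 1 (Hellinger criterion).** *Condition (2) holds for $\pi$ if $\sum_tH_t^2<\infty$ almost surely. If the horizon is bounded, it suffices that $H_t\to0$ almost surely.*

*Proof.* In both cases $S_t:=\sum_{t\le u<T(t)}H_u^2\to0$. Fix $h_t$, a splice $\nu$ and $\eta\in(0,1)$. Let $\nu'$ follow $\nu$ at $h_u$ if $\sum_{v=t}^uH_v^2\le\eta$, and follow $\mu$ otherwise.

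On every path, the squared one-step distances between $\nu'$ and $\mu$ sum to at most $\eta$. By backward induction, their laws of $h_{T(t)}$ have affinity at least $1-\eta/2$, and hence total variation distance at most $\sqrt\eta$. The laws under $\nu$ and $\nu'$ agree on $\{S_t\le\eta\}$. Therefore
$$\Delta^\pi(h_t)\le2\sqrt\eta+P^\pi_\mu(S_t>\eta\,|\,h_t).$$
Apply (F2) and let $\eta\to0$. □

### 3.2 Compact Classes

We first settle the case of the classes considered in [SH12a]. Throughout, $(\varepsilon_n)$ is positive, nonincreasing and tends to zero.

**Theorem 2.** *Fix a discount sequence. All $d$-compact classes with $\rho_n(\Xi,d)\le\varepsilon_n$ for every $n$ are reliable if and only if the horizon is bounded or $\sum_n\varepsilon_n<\infty$.*

The proof chains together the following estimate, which counts small relative differences quadratically and large ones linearly. We fix a policy and omit it from the notation.

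**Lemma 2 (Close priors).** *Let $d(\zeta,\zeta')\le\delta$, where $0<\delta\le1/16$. Let $p,p'$ be their distributions of the next percept at $h_t$, and put*
$$f_t=\sum_o\min\Big\{\frac{(\sqrt{p_o}-\sqrt{p'_o})^2}{\delta},\ |p_o-p'_o|\Big\}.$$
*For any $h_s$, the measure $K=\frac12(P_\zeta(\cdot|h_s)+P_{\zeta'}(\cdot|h_s))$ satisfies $K(\sum_{t\ge s}f_t>2048\,\delta)\le1/4$.*

*Proof.* Let $M_t$ be the posterior weight of $\zeta$ minus that of $\zeta'$ under $K$. It is a martingale with $M_s=0$ and $\mathbb E_K|M_t|\le\delta$. Put $R=8\delta\le1/2$, and let $\tau$ be the first time with $|M_t|>R$. Doob's inequality gives $K(\tau<\infty)\le1/8$.

Let $\Phi(x)=x^2$ for $|x|\le2R$, and $\Phi(x)=4R|x|-4R^2$ otherwise. This function is convex and at most $4R|x|$. For $|x|\le R$ it satisfies
$$\Phi(x+z)-\Phi(x)-\Phi'(x)z\ge\min\{z^2,R|z|\}.$$
At a time $t<\tau$, percept $o$ has conditional probability $\kappa_o\le\max\{p_o,p'_o\}$ under $K$. It changes $M_t$ by an amount $z_o$ with
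$$\kappa_o|z_o|=\tfrac12(1-M_t^2)|p_o-p'_o|\ge\tfrac38|p_o-p'_o|.$$
It follows that $\kappa_oz_o^2\ge\frac18(\sqrt{p_o}-\sqrt{p'_o})^2$ and $\kappa_oR|z_o|\ge3\delta|p_o-p'_o|$. So the expected increase of $\Phi(M_t)$ is at least $\delta f_t/8$.

Since $\Phi(M_t)$ is a submartingale with mean at most $4R\delta$, we get $\mathbb E_K\sum_{s\le t<\tau}f_t\le256\,\delta$. Markov's inequality finishes the proof. □

Next we set up the chains, for either distance. Suppose $\sum\varepsilon_n<\infty$ and put $\delta_k=\varepsilon_{2^k}$, so that $\sum2^k\delta_k<\infty$. For $k\ge0$ choose $F_k\subseteq\Xi$ with at most $2^k$ points that covers $\Xi$ with radius $\delta_k$. Give each point of $F_{k+1}$ a parent in $F_k$ at distance at most $\delta_k$, and call the pair a *link* of level $k$. A *branch* is a sequence $\zeta_k\in F_k$ in which each term is the parent of the next.

Every branch converges in $\Xi$. Conversely, every $\xi\in\Xi$ is the limit of a branch. Indeed, the ancestor in $F_k$ of a nearest point to $\xi$ in $F_l$ lies within $\sum_{j\ge k}\delta_j$ of $\xi$, and a diagonal argument as $l\to\infty$ gives the branch.

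*Proof of Theorem 2.* Let all members of $\Xi$ dominate $\mu$. Applying (F1) to finite nets shows that almost surely $H_t\to0$ and
$$\sup_{\xi\in\Xi}\mathrm{TV}\big(P_\xi(\cdot|h_t),P_\mu(\cdot|h_t)\big)\to0.\tag{3}$$
Lemma 1 and Theorem 1 now cover bounded horizons.

Suppose $\sum\varepsilon_n<\infty$, and choose $k_0$ with $\sum_{k\ge k_0}\delta_k\le1/16$. Let $\tau_s$ be the first time $t\ge s$ at which the supremum in (3) exceeds $1/4$. For a link of level $k\ge k_0$, define $f_t$ as in Lemma 2 with $\delta=\delta_k$.

From any time in $[s,\tau_s)$, the conditional $P_\mu$-probability that the remaining sum of the $f_t$ exceeds $2048\,\delta_k$ is at most $1/2$. Also $f_t\le2\delta_k$. Restarting whenever the sum passes a multiple of $2050\,\delta_k$ gives
$$P_\mu\Big(\sum_{s\le t<\tau_s}f_t>2050\,j\delta_k\Big)\le2^{-j}.$$
This sum thus has expectation at most $4100\,\delta_k$. There are at most $2^{k+1}$ links of level $k$, and by (3) some $\tau_s$ is almost surely infinite. Hence, almost surely, for some $s$,
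$$\sum_{t\ge s}\ \sum_{\text{links of level}\,\ge k_0}f_t<\infty.\tag{4}$$

Fix a time, a branch and a percept $o$. Let $p_k$ be the probability of $o$ under $\zeta_k$, and let $x_k$ be the term of $o$ in $f_t$ for the link $(\zeta_k,\zeta_{k+1})$. Then either $|\sqrt{p_{k+1}}-\sqrt{p_k}|=\sqrt{\delta_kx_k}$ or $|p_{k+1}-p_k|=x_k$. Using $\sqrt{(a+b)^2+x}\le\sqrt{a^2+x}+b$, induction gives
$$\sqrt{p_l}\le\sqrt{p_{k_0}+\textstyle\sum x_k}+\sum\sqrt{\delta_kx_k},$$
with sums over $k_0\le k<l$. The same holds with $p_l$ and $p_{k_0}$ exchanged. By Cauchy–Schwarz, $(\sqrt{p_l}-\sqrt{p_{k_0}})^2\le2\sum x_k$. Summing over $o$, letting $l\to\infty$ and using the triangle inequality, we obtain
$$H_t^2\le2\sum_{\zeta\in F_{k_0}}H_t(\zeta,\mu)^2+4\sum_{\text{links of level}\,\ge k_0}f_t.$$
This is summable by (F1) and (4), so $\Xi$ is reliable. Necessity is shown in Example 1. □

*Example 1 (Successive promises).* Let the horizon be unbounded and $\sum\varepsilon_n=\infty$. Put $p_n=\min\{\varepsilon_n,1/2\}$, and cut the indices into finite blocks on each of which $\sum p_n\ge1$. For a block of size $m$, choose a time $t$ after all times already used with $T(t)\ge t+m$. Assign the times $t+1,\dots,t+m$ to the indices of the block.

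Let $\mu$ always emit $0$. Let $\xi_n$ do the same, except that it emits $1$ with probability $p_n$ at its assigned time. Then $\xi_n\ge\mu/2$ and $d(\xi_n,\mu)\le p_n$. So $\Xi=\{\mu,\xi_1,\xi_2,\dots\}$ is compact with $\rho_n\le\varepsilon_n$.

The splice that uses each $\xi_n$ at its own time emits a $1$ during a block with probability at least $1-1/e$. Thus $\Delta^\pi(h_t)>1/2$ at the start of every block, and Theorem 1 applies.

### 3.3 Beyond Uniform Compactness

Let $\nu_1,\nu_2,\dots$ be environments, with repetitions allowed. Nonzero summable weights $w\ge0$ define the mixture $\xi_w(\cdot)=\sum w_n\nu_n(\cdot)/\sum w_n$. Its predictions after histories of probability zero are arbitrary. A *mixture class below $\beta$* is a class $\{\xi_w:w\in W\}$, where $W$ is compact in $\ell^1$ and $w_n\le\beta_n$ for all $w\in W$ and all $n$.

**Theorem 3.** *Fix a discount sequence and a positive nonincreasing sequence $\beta$. All mixture classes below $\beta$ are reliable if and only if*

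- *$\sum_n\beta_n<\infty$, when the horizon is bounded;*
- *$\sum_n\beta_n\sqrt{\ln n}<\infty$, when the horizon is unbounded.*

The true environment need not be one of the $\nu_n$. The next theorem removes the maximum over histories from the compactness assumption.

**Theorem 4.** *Fix a discount sequence. All $d_0$-compact classes with $\rho_n(\Xi,d_0)\le\varepsilon_n$ for every $n$ are reliable if*

- *$\sum_n\varepsilon_n<\infty$, when the horizon is bounded;*
- *$\sum_{n\ge3}\varepsilon_n\sqrt{\ln\ln n}<\infty$, when the horizon is unbounded.*

*The first condition is necessary. So is the second, provided $n\varepsilon_n$ is nonincreasing.*

Sufficiency in both theorems comes from one lemma about the movement of a posterior. Again a policy is fixed.

**Lemma 3 (Posterior variation).** *For each $k\ge1$, let $(\Lambda_{k,i})_i$ be a finite group of measures on infinite histories with total mass at most $\beta_k$, where $\sum\beta_k<\infty$. Let $\Theta$ be a set of real arrays, closed under coordinatewise limits, with $\sum_i\theta_{k,i}^2\le4$ for all $k$. Put $\Lambda_\theta=\sum\theta_{k,i}\Lambda_{k,i}$. Suppose that each $\theta\in\Theta$ has $\Lambda_\theta\ge c_\theta P_\mu$ for some $c_\theta>0$, and that each $P_\xi$ with $\xi\in\Xi$ is a positive multiple of some $\Lambda_\theta$.*

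*Then $H_t\to0$ almost surely under $P_\mu$. If $\sum\beta_k\sqrt{\ln k}<\infty$, then also $\sum H_t^2<\infty$ almost surely.*

*Proof.* Rescale so that $Q=\sum\Lambda_{k,i}$ is a probability measure. Then $P_\mu\ll Q$. The posterior weights $v_{k,i}(t)=\Lambda_{k,i}(h_t)/Q(h_t)$ are bounded $Q$-martingales that sum to one. Their limits sum to at most one, and this sum has expectation one. By Scheffé's lemma, $v(t)$ therefore converges in $\ell^1$ almost surely. In particular
$$D_t:=\sum_k\|v_k(t+1)-v_k(t)\|_2\le2$$
tends to zero.

We show that $\sum D_t^2<\infty$ under the second hypothesis. Fix $k$, and write $b=b_k(t)=\sum_iv_{k,i}(t)$ and $q=v_k(t)/b$. Primes denote the next time step and $b_0=b_k(0)$. Once $b=0$ it stays zero, and we omit those terms. Convexity gives
$$b'\ln b'-b\ln b-(1+\ln b)(b'-b)\ge\frac{(b'-b)^2}{2(b+b')},$$
and the martingale property gives
$$\mathbb E_Q\big[b'\|q'-q\|_2^2\,\big|\,h_t\big]=\mathbb E_Q\big[b'\|q'\|_2^2\,\big|\,h_t\big]-b\|q\|_2^2.$$
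Both telescope in expectation. Since $v_k'-v_k=b'(q'-q)+(b'-b)q$ and $\|q\|_2\le1$,
$$\mathbb E_Q\sum_t\frac{\|v_k'-v_k\|_2^2}{b+b'}\le2b_0+4b_0\ln\frac1{b_0}\le8\beta_k\ln(k+1)+\frac4{(k+1)^2}.\tag{5}$$
The last step uses $b_0\ln(e/b_0)\le b_0\ln(1/\alpha)+\alpha$ with $\alpha=(k+1)^{-2}$.

Put $g_k=\sqrt{\ln(k+1)}$ and $G_t=\sum_kg_kb_k(t)$. This is a nonnegative martingale with finite initial value, so it is almost surely bounded. By Cauchy–Schwarz,
$$D_t^2\le(G_t+G_{t+1})\sum_k\frac{\|v_k(t+1)-v_k(t)\|_2^2}{g_k\,(b_k(t)+b_k(t+1))}.$$
By (5), the second factor has finite expected sum over $t$. Hence $\sum D_t^2<\infty$ almost surely under $Q$.

Let $\bar D_t^2=\mathbb E_Q[D_t^2|h_t]$. By (F2) it tends to zero, and under the second hypothesis it is summable by (F3). These statements also hold almost surely under $P_\mu$.

Now put $z_t(\theta)=\Lambda_\theta(h_t)/Q(h_t)=\sum\theta_{k,i}v_{k,i}(t)$. These functions converge uniformly on the compact set $\Theta$ to a continuous limit. The limit is at least $c_\theta\lim_tP_\mu(h_t)/Q(h_t)$. Thus, $P_\mu$-almost surely, it is positive for all $\theta$ at once. Consequently there is a random $z>0$ with $\inf_\theta z_t(\theta)\ge z$ for all large $t$.

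The one-step law of $\xi$ has density $z_{t+1}(\theta)/z_t(\theta)$ with respect to that of $Q$, and $|z_{t+1}-z_t|\le2D_t$. Since $|\sqrt x-1|\le|x-1|$, the Hellinger distance between these laws is eventually at most $2\bar D_t/z$. For any fixed $\xi_0\in\Xi$ we conclude that
$$H_t\le4\bar D_t/z+H_t(\xi_0,\mu)$$
for all large $t$. Both claims follow by (F1). □

*Proof of Theorem 3.* For sufficiency, apply Lemma 3 with the single measure $\beta_kP_{\nu_k}$ in group $k$ and $\theta_k=w_k/\beta_k$. Then use Lemma 1 and Theorem 1. For necessity, rescale so that $\beta_1=1$. We take $\nu_1=\mu$ and always give it weight one.

*Case 1: $\sum\beta_n=\infty$, with any horizon.* Put $p_j=1/j$. Let $\mu$ emit at time $2j-1$ an independent bit with mean $p_j$, and $0$ at even times. Let $\nu^j$ differ only in emitting $1$ at times $2j-1$ and $2j$. Let $\Xi$ consist of $\mu$ and the mixtures $\xi_j\propto\mu+p_j\nu^j$.

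This is a mixture class below $\beta$. Indeed, we can list each $\nu^j$ on its own finite set of indices with $\beta$-mass at least one, and the set of weights is compact because $p_j\to0$.

Almost surely, $\mu$ emits $1$ at infinitely many times $2j-1$. Each time, $\xi_j$ then predicts another $1$ with probability $1/2$. So $\Delta^\pi\ge1/2$ infinitely often.

*Case 2: $B:=\sum\beta_n<\infty$, $\sum\beta_n\sqrt{\ln n}=\infty$, and the horizon is unbounded.* For $m=1,2,4,\dots$, let $s_m$ be the $\beta$-mass of the block of indices $(2^{2m},2^{4m}]$. Then $\sum_ms_m\sqrt m=\infty$. This remains true after we discard the blocks with $s_m<2B\,2^{-m}$.

In a remaining block, every weight is at most $B\,2^{-2m}\le a:=s_m2^{-m-1}$. We can therefore form $2^m$ consecutive runs of indices, each with mass in $[a,2a)$. Label the runs by the strings in $\{0,1\}^m$ in lexicographic order.

For each remaining block choose a time $t$, after all times already used, with $T(t)\ge t+m$. At time $t$, let $\mu$ emit a signal bit with mean $p_m=\min\{1,s_m\sqrt m/4\}$, followed by $m$ fair coins. All these bits are independent, and at other times $\mu$ emits $0$.

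For $n$ in a run, let $\nu_n$ be $\mu$ conditioned on that block's signal being $1$ and its coins spelling the label of the run. For other $n$, let $\nu_n=\mu$. Take $W=\{w:w_1=1,\ 0\le w\le\beta\}$. Since $\sum p_m=\infty$, infinitely many signals are $1$ almost surely.

Suppose the signal is $1$ and the first $i<m$ coins spell $x$. Let $k$ be the last index in the block whose label begins with $x0$. Consider the prior with weights $\beta_n$ on the labelled indices $n\le k$ of this block and zero on all other $n>1$. Apart from $\mu$, its surviving components are exactly those whose labels begin with $x0$. Their posterior odds against $\mu$ are at least
$$\frac{a\,2^{m-i-1}}{p_m2^{-i}}=\frac{s_m}{4p_m}\ge\frac1{\sqrt m}.$$
So this prior predicts $0$ with probability at least $\frac12+\frac1{4\sqrt m}$.

Splice these priors. The resulting law of the $m$ coins has affinity at most $(1-\frac1{32m})^m$ with the fair law. Hence $\Delta^\pi(h_t)\ge1-e^{-1/32}$ whenever the signal is $1$, and Theorem 1 applies. □

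*Proof of Theorem 4.* Form the links and branches of Section 3.2 for $d_0$. In Lemma 3, let the first group consist of $P_{\zeta_0}$, where $F_0=\{\zeta_0\}$. Let group $k+2$ consist of the positive and negative parts of the differences $P_{\text{child}}-P_{\text{parent}}$ over links of level $k$. Its mass is at most $2^{k+2}\delta_k$.

The law of the limit of a branch is the telescoping sum of its links, added to $P_{\zeta_0}$. This uses at most two nonzero coefficients per group, each $\pm1$. The set $\Theta$ of these arrays is closed, and it represents exactly the laws of the members of $\Xi$. By Cauchy condensation, the two conditions of the theorem are equivalent to
$$\sum_k2^k\delta_k<\infty\qquad\text{and}\qquad\sum_{k\ge1}2^k\delta_k\sqrt{\ln k}<\infty,$$
respectively. This proves sufficiency.

If $\sum\varepsilon_n=\infty$, use Case 1 above with $p_j=\min\{1,\varepsilon_j\}$. Since $d_0(\xi_j,\mu)\le p_j$, the class is compact and has the required radii.

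Finally, let the horizon be unbounded and $n\varepsilon_n$ nonincreasing, with $\sum\varepsilon_n<\infty$ and $\sum\varepsilon_n\sqrt{\ln\ln n}=\infty$. Then $\beta_i=2^{i-1}\varepsilon_{2^{i+1}}$ is nonincreasing and satisfies the hypotheses of Case 2. Use that construction, with weight one on $\mu$. In addition, let $\mu$ emit an *address* of $2^{4m}$ independent fair bits just before the signal of block $m$, spacing the blocks to leave room.

For a labelled index $k$ and $y\in\{0,1\}^k$, define
$$\xi_{k,y}\ \propto\ \mu+\sum_i\beta_i2^{-i}\,\nu_{i,y}.$$
The sum is over labelled $i\le k$ in the block of $k$, and $\nu_{i,y}$ is $\nu_i$ conditioned on that block's address beginning with $y_1\dots y_i$. Let $\Xi$ consist of $\mu$ and all these priors. Each of them dominates $\mu$.

After an address beginning with $y$, the odds of $\nu_{i,y}$ against $\mu$ are $\beta_i$. So the splice from Case 2 is available, and $\Xi$ is not reliable.

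It remains to check the radii. Together with $\mu$, there are at most $2^{l+1}-1$ priors with $k\le l$. Deleting the terms with $i>l$ maps every prior to one of these, and moves it in $d_0$ by at most
$$\sum_{i>l}\beta_i2^{-i}=\frac12\sum_{i>l}\varepsilon_{2^{i+1}}\le\varepsilon_{2^{l+2}},$$
where we used $\varepsilon_{2n}\le\varepsilon_n/2$. Thus $\rho_n(\Xi,d_0)\le\varepsilon_n$ for every $n$. The class is compact because each block contributes finitely many priors, whose distances to $\mu$ tend to zero. □

*Example 2 (Intervals of priors).* Let $\sum\beta_n=1$ and $0<z<1$, and take $W=\{w:z\beta\le w\le\beta\}$, an interval of measures in the sense of [DH81].

Such a class need not be $d$-compact. Let $\beta_n=2^{-n}$, and let $\nu_n$ emit its only $1$ at time $n$. Let $w^n$ equal $\beta_n$ at $n$ and $z\beta$ elsewhere. After $n-1$ zeros, $\xi_{w^n}$ predicts $1$ with probability $1/(1+z)$, while $\xi_{w^j}$ does so with probability $1/2$ for every $j<n$. These priors are uniformly separated, so the theorem of [SH12a] does not apply. By Theorem 3 the class is nevertheless reliable for every discount sequence.

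Now let the $\nu_n$ be any environments, for instance all computable ones, and let $\beta$ satisfy the condition of Theorem 3. If $\mu=\nu_n$, then $V^*_\mu(h_t)-U(h_t)$ is at most the posterior weight that $w^n$ gives to the other indices. That weight is at most $(z/\beta_n)\,\xi_\beta(h_t)/\mu(h_t)$, which is a nonnegative supermartingale. By (1), without any assumption of optimism,
$$\mathbb E^{\pi^\circ}_\mu\Big[\limsup_t\big(V^*_\mu(h_t)-V^{\pi^\circ}_\mu(h_t)\big)\Big]\le\frac z{\beta_n}.$$

## 4 Conclusions

Optimistic AIXI asymptotically obtains the value it expects, for all reward functions, exactly when the splices of its priors merge with the true environment over one horizon. This extends the theorem of Sunehag and Hutter to every summable discount sequence and to classes that are not compact in their sense. It also gives sharp limits on the size of the class. For weights bounded by a multiple of $1/(n\ln^a(n+1))$, the limit is $a>1$ with a bounded horizon and $a>3/2$ with any unbounded one, however slowly it grows.

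The results are asymptotic, and exact optimality still relies on the class being optimistic. The lower bounds concern the agent that reconsiders its prior at every step. They do not rule out other ways of acting on the same priors.
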